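# The Accuracy Smoothness Frontier of All Causal Predictors: Near-Optimal Rules of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster who acts on the sign of a predictor wants that sign to be accurate and to change seldom. Wildi's multivariate Smooth Sign Accuracy (M-SSA) filter gives the best compromise among linear filters. Among all causal rules, the task becomes an optimal switching problem whose state is the entire multivariate past. We show that for stationary Gaussian data this problem has near-optimal solutions of bounded size. For every $\alpha>0$, a threshold rule on one linear filter attains the fraction $1-\alpha$ of the best accuracy available at a given mean holding time. Its thresholds are revised at most $K$ times per holding time, each time from at most $K$ linear forecasts. The number $K$ depends on $\alpha$ alone, and not on the number of series, their memory, the target or the holding time. It must grow at least exponentially in $1/\alpha$. We also determine, for every holding time, the exact worst-case ratio between the true frontier and the M-SSA frontier. Every short-memory model approaches this worst case as the holding time grows.

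## 1 Introduction

Many decisions, such as calling a recession or reversing a position, depend on a forecast only through its sign. The mean squared error (MSE) predictor often changes sign too frequently for such uses, and suppressing these changes costs accuracy. Wildi (2024, 2026a) formalizes this dilemma through the holding time, the mean duration between sign changes. For a linear filter of Gaussian data, the holding time is a function of the first-order autocorrelation, so the best filter solves a quadratic problem. Wildi (2026b) extends the solution to multivariate data under the name M-SSA, and Wildi (2026c) treats integrated series.

The efficient frontier in these papers is a frontier of linear filters. A nonlinear rule can do better, since it can wait for strong evidence before reversing itself. Rules with two thresholds are classical (Dixit, 1989), and they are optimal for a scalar autoregressive predictor under switching costs (de Lataillade et al., 2012; see also Amaral, 2026). General signals can be handled explicitly when costs are quadratic (Gârleanu and Pedersen, 2013; Smerlak, 2026). Under a holding time constraint, however, the optimal rule may depend on the forecasts of the target at every horizon. Coarsening time does not remove the difficulty. At long holding times the attainable accuracy is small, and it can hinge on the exact date of each switch.

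Our main theorem shows that the unrestricted problem nevertheless has bounded complexity. Up to a prescribed relative error, its frontier is given either by the width of a single band or by a Markov decision problem of bounded dimension with a bounded number of stages. A correspondingly small rule attains it. The bounds are uniform over all models and holding times, and no mixing or state space assumption is made. A second theorem gives the exact price of restricting attention to M-SSA.

The closest earlier result is static. De, Nadimpalli, O'Donnell and Servedio (2024) approximate the maximum of a Gaussian process by a maximum of boundedly many shifted variables, and Nadimpalli (2026) obtains the optimal size. We borrow their device of replacing a cluster by one representative plus a constant. A maximum is only known in hindsight, and the main new step is to collect it causally. We do so by deciding after a block of dates has ended, and then acting in a later block with nearly the same extremes. Goldberg and Chen (2018) give a different kind of dimension-free result, which approximates optimal stopping by nested simulation of whole paths.

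Section 2 defines the criterion and the rules. Section 3 proves the two theorems. Section 4 treats short-memory models and sign accuracy, and Section 5 concludes.

## 2 The Unrestricted Criterion

### 2.1 Signals and frontiers

Let $\boldsymbol\epsilon_t$ be independent $N(\mathbf 0,\mathbf I_n)$ vectors, the standardized innovations of a purely non-deterministic stationary Gaussian process. Write $E_t$ for expectation given $\boldsymbol\epsilon_t,\boldsymbol\epsilon_{t-1},\dots$, and $\|\cdot\|$ for the $L^2$ norm. M-SSA treats its targets separately, so we fix one:
$$z_t=\sum_{k\in\mathbb Z}\boldsymbol\gamma_k'\boldsymbol\epsilon_{t-k},\qquad \sum_k|\boldsymbol\gamma_k|^2<\infty .$$
The weights absorb the horizon, the target filter and the Wold decomposition. This covers forecasting, smoothing and signal extraction. We assume that the MSE predictor $E_tz_t$ is not zero.

A *signal* is a process $s_t\in\{-1,1\}$, jointly stationary with $\boldsymbol\epsilon_t$, that is causal: $(s_u,\boldsymbol\epsilon_u)_{u\le t}$ is independent of $(\boldsymbol\epsilon_u)_{u>t}$. It may be nonlinear, randomized and of infinite memory. Its switching rate and accuracy are
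$$r(s)=P(s_t\ne s_{t-1}),\qquad A(s)=E[s_tz_t].$$
The holding time is $1/r(s)$. The *true frontier* is
$$A^*(H)=\sup\{A(s):r(s)\le 1/H\}.$$

Let $A_{\rm lin}(H)$ be the same supremum over signs of causal time-invariant linear filters $y_t$. If $\|y_t\|=1$, then
$$A(\operatorname{sign}y)=\sqrt{2/\pi}\,E[y_tz_t],\qquad r(\operatorname{sign}y)=\arccos(E[y_ty_{t-1}])/\pi .$$
Thus $A$ extends the target correlation used by M-SSA, and $A_{\rm lin}$ is the M-SSA frontier with unrestricted filter length. For $H\ge1$,
$$A_{\rm lin}(H)=\sqrt{2/\pi}\,\sup\Big\{E[y_tz_t]:\ \|y_t\|\le1,\ \|y_t-y_{t-1}\|\le2\sin\frac{\pi}{2H}\Big\}.\tag{1}$$
To see that $\|y_t\|<1$ may be allowed, shrink $y$ slightly, truncate it, and add a long flat moving average at remote lags. This restores unit variance and changes the objective and the last constraint by arbitrarily little.

From now on $H\ge2$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. We write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

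### 2.2 The discounted forecast

Put $\theta=\pi/H$, $q=1/(1+\theta)$ and
$$v_t=\sum_{k\ge0}q^{k+1}E_tz_{t+k},\qquad \sigma=\|v_t\|,\qquad G(s)=E[(s_0-s_{-1})v_0].$$
The process $v_t$ is a causal linear filter, and $G(s)$ depends on $v$ only at the switches of $s$.

**Proposition 1.** *We have $\sigma>0$ and $A^*(H)\ge A_{\rm lin}(H)\ge\sqrt{2\pi}\,\sigma/H$. Every signal satisfies*
$$A(s)=G(s)+\theta E[s_0v_0],\qquad |\theta E[s_0v_0]|\le3\sigma/H.\tag{2}$$

**Proof**: The definition gives $E_tz_t=(1+\theta)v_t-E_tv_{t+1}$, so $\sigma>0$. Hence, whenever $y$ is a signal or a causal linear filter,
$$E[y_0z_0]=E[((1+\theta)y_0-y_{-1})v_0].$$
This proves (2), since $\theta E|v_0|=\sqrt{2\pi}\,\sigma/H$.

Now define $y$ by $y_t-qy_{t-1}=(1-q)v_t/\sigma$. Then $E[y_0z_0]=\theta\sigma$, and taking variances gives
$$(1-q)^2\|y_t\|^2+q\|y_t-y_{t-1}\|^2=(1-q)^2 .$$
Therefore $\|y_t\|\le1$ and $\|y_t-y_{t-1}\|\le\theta/\sqrt{1+\theta}\le2\sin(\theta/2)$, using $\theta\le\pi/2$. Apply (1). ∎

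**Remark**: The filter $y$ in this proof solves the M-SSA difference equation of Wildi (2026b) with parameter $\nu=q+1/q$. That M-SSA filter is therefore an exponential average of $v$. Our rules keep $v$ and replace the averaging by thresholds.

### 2.3 Fixed and adaptive triggers

The *trigger* with thresholds $l\le u$ is
$$s_t=\begin{cases}+1&v_t>u,\\-1&v_t\le l,\\ s_{t-1}&\text{otherwise.}\end{cases}\tag{3}$$
For finite thresholds this defines a signal, because the ergodic Gaussian process $v$ leaves every bounded band infinitely often. Denote its rate by $N(l,u)$. Upward and downward switches are equally frequent, so $G(s)\ge(u-l)N(l,u)$.

For $h\ge2$ let
$$W(h)=\max\{u-l:N(l,u)\ge1/h\},$$
with $W(h)=0$ if the set is empty. The function $N$ is continuous, since $s_{-1}$ and $s_0$ are almost surely locally constant in $(l,u)$. Also $N(l,u)\le2\min\{P(v_0>u),P(v_0\le l)\}$. If the set is non-empty, the maximum is therefore attained. At a maximizer $N=1/h$, since otherwise the band could be widened. If the set is empty, take $l=u=0$. In both cases we obtain a *widest trigger for $h$*, satisfying
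$$r(s)\le1/h,\qquad G(s)\ge W(h)/h.\tag{4}$$

An *adaptive trigger of size $K$* is a signal that obeys (3) with causal thresholds chosen as follows.

- Time is cut into cycles of a fixed length, at least $H$, with an independent uniformly random phase.
- Each cycle has at most $K$ revision dates, in fixed positions. The thresholds are constant between revisions.
- At a revision date $t$, new thresholds $-\infty\le l\le u\le\infty$ are set before $s_t$ is computed. They may depend on at most $K$ prescribed linear combinations of the data up to $t$, on $s_{t-1}$, on the old thresholds, and on independent random numbers drawn for the cycle.

The same prescription is used in every cycle. Infinite thresholds allow the rule to hold its sign or to force either sign.

## 3 Solution

We use two classical facts; see Ledoux and Talagrand (1991). The first is Gaussian isoperimetry and concentration (Borell, 1975; Sudakov and Tsirelson, 1974). If $F$ is a $\beta$-Lipschitz function of a standard Gaussian vector and $x\ge0$, then
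$$P(F>a)\le\bar\Phi(b)\ \Longrightarrow\ P(F>a+\beta x)\le\bar\Phi(b+x),\tag{5}$$
$$P(|F-EF|>x)\le2e^{-x^2/(2\beta^2)}.\tag{6}$$
A maximum of jointly Gaussian variables with standard deviations at most $\beta$ is such a function.

The second is the entropy bound of Fernique (1975). Let $v$ be centered, stationary and Gaussian with unit variance. Let $k(\eta)$ be the least number of balls of radius $\eta$, in the metric $\|v_t-v_u\|$, that cover $\{0,\dots,m\}$. Then
$$\int_0^2\sqrt{\log k(\eta)}\,d\eta\le C\Big(1+E\max_{0\le t\le m}v_t\Big).\tag{7}$$
The Appendix verifies that the constant is absolute.

We first bound what any signal can gain between two consecutive switches. Call such an interval a *spell*. The dyadic decomposition below is in the spirit of the chaining bounds for truncated variation of Bednorz and Łochowski (2015).

**Proposition 2.** *Let $\sigma=1$, $h\ge2$ and $W=W(h)$. For a signal $s$, let $\tau$ be its first switch after date $0$. Put $X=|v_0-v_\tau|$ if $s$ switches at $0$, and $X=0$ otherwise.*

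1. *For integers $0\le j\le h/2$ and $x\ge0$, $\;P(\max_{0\le t\le j}v_t>W/2+1+x)\le\bar\Phi(x)$.*
2. *There is an absolute constant $C_0$ such that, for $0<\kappa\le1$,*
$$E\big[(X-W-2\kappa)_+\,;\ \tau\le he^{-C_0/\kappa^3}\big]\le\kappa/h .$$
3. *If $r(s)\le1/h$, then $G(s)\le(W+C)/h$.*

**Proof**: By recurrence, $\tau$ is almost surely finite when $s$ switches at $0$. Let $M$ and $M'$ be the maximum and minimum of $v_0,\dots,v_j$. If $M>u$ and $M'\le l$, the trigger $(l,u)$ switches at one of the dates $1,\dots,j$. Hence
$$P(M>u,\ M'\le l)\le j/h\le1/2\qquad\text{whenever }u-l>W.\tag{8}$$
Let $\mu$ be a median of $M$, and suppose that $u=\mu-1>W/2$. By (5) and symmetry, each of the events $\{M\le u\}$ and $\{M'>-u\}$ has probability at most $\bar\Phi(1)<1/4$. This contradicts (8). So $\mu\le W/2+1$, and (5) gives assertion 1.

For $j\ge1$ define $b\ge0$ by $\bar\Phi(b)=j/h$. For real $x$ put
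$$F_x=\min\{M-x-W/2,\ x-W/2-M'\}.$$
This function is 1-Lipschitz, and (8) gives $P(F_x>0)\le\bar\Phi(b)$. Thus $P(F_x>\kappa)\le\bar\Phi(b+\kappa)$. For $|x|>b+1$, assertion 1 gives the better bound $\bar\Phi(|x|-1+\kappa)$. The set $\{x:F_x>\kappa\}$ has length $(M-M'-W-2\kappa)_+$. Integrating over $x$, and using $\bar\Phi(a+x)\le\bar\Phi(a)e^{-ax}$ for $a,x\ge0$, we obtain
$$E(M-M'-W-2\kappa)_+\le2\Big(b+1+\frac1\kappa\Big)\bar\Phi(b+\kappa)\le\frac4\kappa\,e^{-\kappa b/2}\,\frac jh.\tag{9}$$

Consider spells with duration in $[2^i,2^{i+1})$, where $j=3\cdot2^i\le h/2$. At most one of them starts in $\{0,\dots,2^i-1\}$, and it ends by date $j$. By stationarity, their contribution to $E(X-W-2\kappa)_+$ is at most $2^{-i}$ times (9).

Let $m\ge0$ be the integer with $2^{-m-2}<j/h\le2^{-m-1}$. Distinct values of $i$ give distinct values of $m$. The inequality $\bar\Phi(x)\ge\frac12e^{-x-x^2/2}$ for $x\ge0$ gives $b\ge\sqrt m/2$. The contribution is therefore at most
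$$\frac{12}{\kappa h}\,e^{-\kappa\sqrt m/4}.\tag{10}$$
In assertion 2 only indices $m\ge C_0\kappa^{-3}-4$ occur. Their terms sum to at most $\kappa/h$ if $C_0$ is large.

For assertion 3 take $\kappa=1$. The terms (10) sum to $O(1/h)$. The remaining spells have duration at least $2^{i_0}$, where $i_0\ge0$ is least with $2^{i_0}>h/6$. A run of $2^{i_0}$ dates contains at most one start and one end of such a spell. Moreover,
$$(|v_t-v_u|-W-2)_+\le(|v_t|-W/2-1)_++(|v_u|-W/2-1)_+ .$$
Since $2^{i_0}-1\le h/2$, assertion 1 bounds their contribution by $O(2^{-i_0})=O(1/h)$. Hence $EX\le(W+2)r(s)+C/h$. Finally, every switch starts one spell and ends another, so stationarity gives
$$G(s)=E[s_0(v_0-v_\tau);\ s_0\ne s_{-1}]\le EX.\qquad∎$$

We can now state the main result.

**Theorem 1.**

1. *Let $0<\alpha<1$. For every dimension $n$, every target and every $H\ge2$, there is an adaptive trigger $s$ of size at most $\exp\exp(C/\alpha^2)$ such that*
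$$r(s)\le1/H,\qquad A(s)\ge(1-\alpha)A^*(H).\tag{11}$$
2. *For every sufficiently small $\alpha$, there are a target and a holding time for which any adaptive trigger satisfying (11) has size at least $\exp(c/\alpha)$.*

**Proof of assertion 1**: Scale so that $\sigma=1$. Then $A^*:=A^*(H)\ge2/H$. It suffices to treat $\alpha\le1/4$ and obtain a relative error $O(\alpha)$.

By (2), (4) and Proposition 2, the widest trigger $s$ for $H$ satisfies
$$(W(H)-3)/H\le A(s)\le A^*\le(W(H)+C)/H.\tag{12}$$
If $W(H)\ge1/\alpha$, its relative error is $O(\alpha)$ and we are done. Assume that $W(H)<1/\alpha$. Covering by windows and applying Proposition 2(1) then gives
$$\Big\|\max_{t\in I}|v_t|\Big\|=O(1/\alpha)\quad\text{for every interval $I$ of at most $3H/\alpha$ dates.}\tag{13}$$

*Step 1: choosing a resolution.* Put $\zeta=\alpha\exp(-C_0/\alpha^6)\le\alpha^2$. Let $k(\eta)$ be the covering number of $\{0,\dots,\lfloor H\rfloor\}$. By (13), the integral in (7) is $O(1/\alpha)$.

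Fix a small absolute constant $c_0$. If $\eta\sqrt{\log k(\eta)}>c_0\alpha$ throughout an interval $[\eta_0,\eta_1]$, the integral exceeds $c_0\alpha\log(\eta_1/\eta_0)$. So there is an $\eta$ with
$$e^{-C/\alpha^2}\le\eta\le c_0\alpha^4,\qquad \eta\sqrt{\log k(\eta)}\le c_0\alpha .$$
Write $k=k(\eta)$ and $\Lambda=k/(\alpha\zeta)$. We have $\alpha^2/\eta^2\ge c_0^{-2}\max\{\log k,\alpha^{-6}\}$ and $\log\Lambda\le\log k+O(\alpha^{-6})$. For $c_0$ small enough,
$$e^{-\alpha^2/(32\eta^2)}\le\Lambda^{-6},\qquad \Lambda\le\exp\exp(C/\alpha^2).\tag{14}$$

Set $D=\lfloor\zeta H/k\rfloor$. We assume $D\ge1$ and treat $D=0$ at the end. Then $\alpha H\ge2$, and we put
$$W'=W(\alpha H),\qquad J=\lceil H/(\alpha D)\rceil\le3\Lambda,\qquad T=JD .$$
Since $H/\alpha\le T\le2H/\alpha$, an error $O(1)$ over $T$ dates is an error $O(\alpha/H)$ per date.

*Step 2: the extremes of a block recur.* Two of the $k+1$ dates $0,D,\dots,kD$ lie in the same ball. Their difference $p$ satisfies
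$$D\le p\le\zeta H,\qquad \|v_{t+p}-v_t\|\le2\eta\quad\text{for all }t .$$
For $1\le j\le J$ let $I_j=\{(j-1)D+1,\dots,jD\}$. By stationarity, each block $I_j$ splits into at most $k$ cells of diameter at most $2\eta$. In each cell $\Gamma$ choose a date $t_\Gamma$, and put $\mu_\Gamma=E\max_{t\in\Gamma}v_t$. Define
$$U_j=\max_{\Gamma\subset I_j}(v_{t_\Gamma}+\mu_\Gamma),\qquad L_j=\min_{\Gamma\subset I_j}(v_{t_\Gamma}-\mu_\Gamma),\qquad V_j=\sum_{\Gamma\subset I_j}|\Gamma|\,v_{t_\Gamma}.$$
The four variables
$$\max_{t\in\Gamma}\pm(v_{t+p'}-v_{t_\Gamma}),\qquad p'\in\{0,p\},$$
all have mean $\mu_\Gamma$, by stationarity and symmetry. They are $4\eta$-Lipschitz. Let $e_j$ be their largest absolute deviation from the mean, over all cells of $I_j$. Then the maxima of $v$ over both $I_j$ and $I_j+p$ are within $e_j$ of $U_j$. Both minima are within $e_j$ of $L_j$.

By (6), $P(e_j>x)\le8k\,e^{-x^2/(32\eta^2)}$. With (14), this gives
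$$P(e_j>\alpha)=O(\Lambda^{-5}),\qquad E(e_j-\alpha)_+=O(\Lambda^{-5}),\qquad\|e_j\|=O(1).\tag{15}$$

*Step 3: a Markov problem of bounded size.* Let $Y$ collect the variables $v_{t_\Gamma}$ of all cells, and put $Z_j=E_{jD}Y$ for $0\le j\le J$. This is a Gaussian process with independent increments and dimension at most $Jk$. The variables $U_j,L_j,V_j$ are functions of $Z_j$, because block $j$ has ended by date $jD$.

A *plan* is a sequence of random signs $S_0,\dots,S_J$ such that $S_0,\dots,S_j$, together with the innovations up to date $jD$, are independent of all later innovations. Its rate and value are
$$\rho(S)=\frac1T\sum_{j=1}^JP(S_j\ne S_{j-1}),$$
$$Q(S)=\frac1T\sum_{j=1}^JE\big[2U_j\mathbf 1_{\{S_j>S_{j-1}\}}-2L_j\mathbf 1_{\{S_j<S_{j-1}\}}+\theta S_jV_j\big].$$
A plan is *Markov* if $S_0$ is drawn given $Z_0$, and each later $S_j$ is drawn given $(S_{j-1},Z_j)$, using fresh random numbers.

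Every plan $S$ has a Markov counterpart $S'$ with the same rate and value, by the argument of Derman and Strauch (1966). Draw $S'_0$ using the conditional law of $S_0$ given $Z_0$. Draw $S'_j$ using the conditional law of $S_j$ given $(S_{j-1},Z_j)$, evaluated at $(S'_{j-1},Z_j)$. The increment $Z_j-Z_{j-1}$ is independent of both $(S_{j-1},Z_{j-1})$ and $(S'_{j-1},Z_{j-1})$. By induction, $(S'_{j-1},S'_j,Z_j)$ has the law of $(S_{j-1},S_j,Z_j)$, as required. Define
$$\mathcal V=\sup\big\{Q(S)+W'\,(1/H-\rho(S)):\ S\text{ Markov},\ \rho(S)\le1/H\big\}.\tag{16}$$
A constant plan shows that $\mathcal V\ge0$.

*Step 4: bounding every signal by $\mathcal V$.* Call $\sum_t[(s_t-s_{t-1})v_t+\theta s_tv_t]$ the *score* of $s$ on a set of dates. By (2), the expected score on $\{1,\dots,T\}$ is $TA(s)$.

Let $r(s)\le1/H$. The plan $S_j=s_{jD}$ has rate $\rho\le r(s)$. In each block with $S_j\ne S_{j-1}$, set the first switch aside. It scores at most $2U_j+2e_j$ if it is upward, and at most $-2L_j+2e_j$ if it is downward. By (15), the expected sum of these errors $2e_j$ is at most $2\alpha\rho T+O(1)=O(1)$.

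The remaining switches in each block form consecutive pairs, with expected total number $(r(s)-\rho)T/2$. A pair at dates $t<u$ scores at most $2|v_t-v_u|$ and bounds a spell shorter than $\zeta H$. Apply Proposition 2(2) with $h=\alpha H$ and $\kappa=\alpha^2$. The expected score of all pairs is at most
$$(r(s)-\rho)T(W'+2\alpha^2)+2\alpha T/H\le TW'(1/H-\rho)+O(1).$$

Finally, for $t\in\Gamma\subset I_j$ we have $P(s_t\ne S_j)\le D/H\le\alpha^2$ and $\|v_t-v_{t_\Gamma}\|\le2\eta$. By Cauchy–Schwarz, replacing $\theta\sum_t s_tv_t$ with $\theta\sum_j S_jV_j$ changes the expectation by $O(\alpha\theta T)=O(1)$. Adding the three parts and using Step 3 gives
$$A^*\le\mathcal V+O(\alpha/H).\tag{17}$$

*Step 5: executing a plan causally.* Fix a Markov plan $S$ of rate $\rho\le1/H$. We describe the rule on the cycle $\{p,\dots,p+T\}$ and repeat it with period $T+1$. Each cycle independently chooses one of three modes.

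With probability $1-2\alpha$, the rule follows the plan with delay $p$. At date $p$ it forces the sign $S_0$. At the first date of $I_j+p$, the vector $Z_j$ is already known because $p\ge D$. The current sign is $S_{j-1}$, so the rule can draw $S_j$. It then uses the thresholds
$$(l,u)=\begin{cases}(-\infty,\ \infty)&S_j=S_{j-1},\\(-\infty,\ U_j-2\alpha)&S_j>S_{j-1},\\(L_j+2\alpha,\ \infty)&S_j<S_{j-1}.\end{cases}$$
At the last date of $I_j+p$ it forces the sign $S_j$. Each planned change thus produces exactly one switch.

If $e_j\le\alpha$, Step 2 shows that the threshold is passed within $I_j+p$. The switch then scores at least its planned amount, $2U_j$ or $-2L_j$, minus $4\alpha$. Otherwise the shortfall is bounded by a variable of norm $O(1/\alpha)$, by (13) and (15). By Cauchy–Schwarz, all such failures cost $O(J\Lambda^{-5/2}/\alpha)=O(1)$ in expectation.

On $I_j+p$, the signal differs from $S_j$ only if the plan changes sign there. Such blocks contain an expected fraction $\rho D\le\alpha^2$ of the dates. Also $\|v_{t+p}-v_{t_\Gamma}\|\le4\eta$ for $t\in\Gamma$. The terms involving $\theta$ therefore have total error $O(1)$, as in Step 4. Date $p$ contributes $O(1)$. This mode has expected score at least $TQ(S)-O(1)$, and at most $\rho T+1$ expected switches.

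With probability $(1-2\alpha)(1/H-\rho)\alpha H\le\alpha$, the rule forces $+1$ at date $p$ and then uses the thresholds of the widest trigger for $\alpha H$. It agrees with that stationary trigger from the first exit from the band onwards, and neither switches between date $p$ and that exit. By (4) and (13), this mode has expected score at least $TW'/(\alpha H)-O(1/\alpha)$. It makes at most $T/(\alpha H)+2$ expected switches.

With the remaining probability, the rule forces $+1$ and holds. This mode makes at most one switch and has expected score at least $-O(1/\alpha)$.

The last two modes have total probability $2\alpha$, so their error terms contribute $O(1)$. The expected number of switches per cycle is at most $(1-2\alpha)T/H+2\le T/H$. After randomizing the phase, we obtain a signal with $r(s)\le1/H$ and, by (2),
$$A(s)\ge(1-2\alpha)\frac{T}{T+1}\big[Q(S)+W'(1/H-\rho)\big]-O(\alpha/H).\tag{18}$$
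Choose $S$ within $\alpha/H$ of the supremum in (16). Then (17), (18) and $A^*\ge2/H$ give $A(s)\ge(1-O(\alpha))A^*$. A cycle has at most $2J+1$ revisions, each using at most $Jk$ linear forecasts. The size bound follows from (14).

It remains to treat $D=0$, that is, $H<k/\zeta$. Use blocks of one date, $p=0$, $J=T=\lceil H/\alpha\rceil\le3\Lambda$ and $U_j=L_j=V_j=v_j$. There are no pairs of switches within a block. Set $W'=0$, replace the second mode by the third, and force the sign $S_j$ at date $j$. Steps 3–5 then apply with $e_j=0$. ∎

**Proof of assertion 2**: Let $H$ be large, $\lambda=\log H$ and $a=1-1/\lambda$. Take
$$x_t=ax_{t-1}+\sqrt{1-a^2}\,\epsilon_t,\qquad z_t=(1+\theta)x_{t-1}-x_t .$$
The series defining $v_t$ telescopes, giving $v_t=x_{t-1}$ and
$$z_t=(\theta+1/\lambda)v_t-\sqrt{1-a^2}\,\epsilon_t.\tag{19}$$
Values of $v$ at least $\lambda$ dates apart have correlation at most $1/e$. By Slepian's inequality, the median of the maximum over $\lfloor H/2\rfloor$ dates is at least $c\sqrt\lambda$. Proposition 2(1) and (12) give $A^*\ge c\sqrt\lambda/H$. Conversely, (2) and $E[|v_0|;|v_0|>2\sqrt\lambda]=O(H^{-2})$ give $A^*\le C\sqrt\lambda/H$.

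Let $s$ be an adaptive trigger of size $1\le K\le H^{c_1}$, with $r(s)\le1/H$ and $A(s)\ge A^*/2$. Date $0$ is a revision date with probability at most $K/H$, independently of $v$. With $y=\sqrt{2\log K}$, switches at revision dates contribute to $G(s)$ at most
$$\frac{2y}H+\frac{2K}HE(|v_0|-y)_+=\frac{O(1+\sqrt{\log K})}H .$$
Switches with $|v_0|>2\sqrt\lambda$ contribute $O(H^{-2})$. If $c_1$ is a small enough constant, the other switches must contribute at least $c\sqrt\lambda/H$. Hence the event
$$\mathcal E=\{s_0\ne s_{-1},\ |v_0|\le2\sqrt\lambda,\ 0\text{ is not a revision date}\}$$
has probability at least $c/H$. The pair $(v_0,s_0\mathbf 1_{\mathcal E})$ is independent of $\epsilon_0$, since $v_0=x_{-1}$ and the thresholds on $\mathcal E$ were set before date $0$.

Let $\tilde s_t$ be whichever of $s_{t-1},s_t$ has the larger product with $z_t$. This is a signal, because $z_t$ is observed at date $t$. It reads $s$ along a non-decreasing sequence of dates, so $r(\tilde s)\le r(s)$. On $\mathcal E$, equation (19) shows that $z_0$ is conditionally Gaussian, with mean $O(\lambda^{-1/2})$ and standard deviation at least $\lambda^{-1/2}$. Therefore
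$$A(\tilde s)-A(s)\ge2E[(-s_0z_0)_+;\mathcal E]\ge\frac c{H\sqrt\lambda}.$$
Thus $A(s)\le(1-c_2/\lambda)A^*$ for an absolute constant $c_2>0$. Choosing $\lambda=c_2/(2\alpha)$ excludes all sizes up to $\exp(c_1c_2/(2\alpha))$. ∎

The proof also identifies the value of the frontier.

**Corollary 1.** *Let $\sigma=1$ and $0<\alpha\le1/4$. If $W(H)\ge1/\alpha$, then $|A^*(H)-W(H)/H|\le C\alpha A^*(H)$. Otherwise $|A^*(H)-\mathcal V|\le C\alpha A^*(H)$, where $\mathcal V$ is the value of the Markov decision problem (16). Its dimension and number of stages are at most $\exp\exp(C/\alpha^2)$.*

This follows from (12), (17) and (18). The reduced problem is specified by $\theta$, the cell sizes, the constants $\mu_\Gamma$, the covariance matrices of the $Z_j$, and $W'$. The number of these inputs is bounded in terms of $\alpha$.

Our second theorem measures the distance from M-SSA to the true frontier. Its upper bound uses the familiar level-one inequality for Gaussian space (see O'Donnell, 2014), applied to the event of a switch.

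**Theorem 2.** *For $H\ge2$, define $b$ by $2\bar\Phi(b)=1/H$, and define $H'\ge1$ by $\sin(\pi/(2H'))=e^{-b^2/2}$. The supremum over all dimensions and targets satisfies*
$$\sup\frac{A^*(H)}{A_{\rm lin}(H)}=\Pi(H):=\frac{e^{-b^2/2}}{\sin(\pi/(2H))}.$$
*Moreover, $A^*(H)\le A_{\rm lin}(H')$ in every model, and $H'$ is the largest number with this property.*

**Proof**: Let $r(s)\le1/H$. Project $s_t$ onto the closed linear span of the innovations. The projection $y_t$ is a causal time-invariant filter, and $A(s)=E[y_tz_t]$. From $\|y_t\|^2=E[s_ty_t]\le E|y_t|$ we get $\|y_t\|\le\sqrt{2/\pi}$.

Put $g=y_0-y_{-1}$. Among events of probability at most $1/H$, the integral of $|g|$ is largest on its upper tail. Hence
$$\|g\|^2=E[(s_0-s_{-1})g]\le2E[|g|;s_0\ne s_{-1}]\le4\varphi(b)\|g\|.$$
So $\tilde y=\sqrt{\pi/2}\,y$ has norm at most $1$ and increments of norm at most $2e^{-b^2/2}$. By (1), $A(s)\le A_{\rm lin}(H')$.

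Apply the increment bound to the sign of a unit-variance linear filter with holding time exactly $H$. In that case $\tilde y$ is the filter itself, which shows that $\Pi(H)\ge1$. For general $s$, the filter $\tilde y/\Pi(H)$ is therefore feasible in (1). Hence $A(s)\le\Pi(H)A_{\rm lin}(H)$.

For sharpness, let $z_t=az_{t-1}+\sqrt{1-a^2}\,\epsilon_t$ with $a\downarrow-1$. Signals and causal filters satisfy $(1-a)E[y_0z_0]=E[(y_0-y_{-1})z_0]$. Thus, for every $h\ge1$,
$$(1-a)A_{\rm lin}(h)\le2\sqrt{2/\pi}\,\sin\frac\pi{2h}.$$
The trigger with thresholds $\pm b$, applied to $z$, has rate at most $1/H$. It satisfies
$$(1-a)A(s)\ge2E\big[|z_0|;\ |z_0|>b,\ |z_{-1}|>b,\ z_0z_{-1}<0\big]\longrightarrow2\sqrt{2/\pi}\,e^{-b^2/2}.$$
Comparing the last two displays proves both sharpness claims. ∎

## 4 Applications

### 4.1 Forecasting, smoothing and signal extraction

The table evaluates Theorem 2 at holding times equal or close to those used by Wildi (2026b).

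| Holding time $H$ | 3 | 8 | 17.26 | 60 |
|---|---|---|---|---|
| Largest accuracy ratio $\Pi(H)$ | 1.25 | 1.58 | 1.82 | 2.18 |
| Matching linear holding time $H'$ | 2.3 | 5.0 | 9.4 | 27.6 |

For example, the accuracy of any causal signal with a mean holding time of 17.26 months can be matched by a linear filter with a holding time of 9.4 months. Mills' ratio gives $\Pi(H)\sim2\sqrt{(\log H)/\pi}$ as $H\to\infty$.

The extremal model in Theorem 2 is special, but its behavior at long holding times is typical. The next result covers stable vector ARMA data with finite or geometrically decaying target filters.

**Corollary 2.** *Suppose that the Beveridge–Nelson (1981) sum $w_t=\sum_{k\ge0}E_tz_{t+k}$ converges in $L^2$. As $H\to\infty$,*
$$A_{\rm lin}(H)\sim\frac{\sqrt{2\pi}\,\|w_0\|}H,\qquad A^*(H)\sim\frac{2\sqrt{2\log H}\,\|w_0\|}H .$$
*In particular, $A^*(H)/A_{\rm lin}(H)\sim\Pi(H)$.*

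**Proof**: We have $E_tz_t=w_t-E_tw_{t+1}$. Hence $w\ne0$, and $E[y_0z_0]=E[(y_0-y_{-1})w_0]$ for signals and causal filters. By (1), $A_{\rm lin}(H)\le\sqrt{2\pi}\,\|w_0\|/H$. Abel's theorem gives $\sigma\to\|w_0\|$, so Proposition 1 supplies the matching lower bound. Theorem 2 then gives the upper bound on $A^*$.

The autocovariances of $w$ tend to zero. Its maximum over $j$ dates is therefore asymptotic to $\|w_0\|\sqrt{2\log j}$ in probability (Pickands, 1967). The proofs of (4) and Proposition 2(1) apply with $w/\|w_0\|$ in place of $v$. They give a trigger on $w$ with rate at most $1/H$ and accuracy at least $(2-o(1))\|w_0\|\sqrt{2\log H}/H$. ∎

### 4.2 Sign accuracy

For linear filters, maximizing $A$ is equivalent to maximizing the sign accuracy $SA(s)=P(s_tz_t>0)$. For nonlinear signals the two criteria differ, and Theorem 2 has no analogue for $SA-1/2$.

To see this, take $\xi_t=a\xi_{t-3}+\sqrt{1-a^2}\,\epsilon_t$ and $z_t=\xi_t-\xi_{t-1}$. A unit-variance linear filter with holding time at least $H\ge3$ satisfies $E[y_tz_t]=E[(y_t-y_{t+1})\xi_t]\le\pi/H$. Its sign accuracy is therefore at most
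$$\frac12+\frac1\pi\arcsin\frac\pi{\sqrt2H},$$
which is below $0.542$ at $H=17.26$. Now let $s_t$ be the majority sign of $z_t,z_{t-1},z_{t-2}$. Its rate is at most $P(z_tz_{t-3}<0)=\arccos(a)/\pi$. As $a\uparrow1$, the law of the triple tends to a cyclically symmetric law with sum zero. Hence $SA(s)\to2/3$ while the holding time tends to infinity. The nonlinear advantage over $1/2$ can thus exceed the linear one by a factor of order $H$.

Rules of bounded size still suffice if the error is measured additively. This case is easier, because time can be coarsened.

**Proposition 3.** *For $0<\alpha\le1/4$ and every signal $s$ with $r(s)\le1/H$, there is an adaptive trigger $s'$ of size $O(\alpha^{-4})$ with $r(s')\le1/H$ and $SA(s')\ge SA(s)-C\alpha$.*

**Proof**: Use $J=\lceil H/(\alpha D)\rceil=O(\alpha^{-2})$ blocks of length $D=\max\{1,\lfloor\alpha H\rfloor\}$, and put $T=JD$. Let $S_j$ be the value of $s$ at the first date of block $j$. Holding $S_j$ throughout the block changes $SA$ by at most $(D-1)/H\le\alpha$.

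The block average of $\operatorname{sign}z_t$ is within $\alpha$, in $L^2$, of its average over some $\lceil\alpha^{-2}\rceil$ dates. Indeed, independent uniform dates achieve this in mean square, so some fixed choice does. Let $Y$ collect the targets at the chosen dates of all blocks. Let $Z_j$ be the forecast of $Y$ at the first date of block $j$.

Since $Y-Z_j$ is independent of $(S_j,Z_j)$, the expected sampled payoff of block $j$ depends only on the law of $(S_j,Z_j)$. Step 3 of the proof of Theorem 1 gives a Markov plan with the same expected sampled payoff and the same expected number of changes. Force its sign at the start of each block. In a random fraction $2\alpha$ of the cycles, use the constant sign $+1$ instead. A cycle then has at most $(1-2\alpha)T/H+1\le T/H$ expected switches, and the total loss is $O(\alpha)$. ∎

## 5 Conclusion

For stationary Gaussian data, the accuracy smoothness frontier of all causal predictors is attained, up to any fixed relative error, by rules of bounded size. They monitor the same discounted forecast that underlies M-SSA. All other information in the multivariate past enters through a bounded number of threshold revisions. The exact worst-case cost of using M-SSA instead is the factor $\Pi(H)$, and short-memory models incur it asymptotically.

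The size bound is structural and far too large for direct implementation. The best size lies between $\exp(c/\alpha)$ and $\exp\exp(C/\alpha^2)$, and we have not closed this gap. The results assume a known Gaussian model, and for sign accuracy we prove only an additive approximation.

## 6 Appendix

We derive (7) from the majorizing measure theorem of Talagrand (1987). It provides a probability measure $\mu$ on $\{0,\dots,m\}$ such that, for every $t$ in this set,
$$\int_0^\infty\sqrt{\log\big(1/\mu(B(t,\eta))\big)}\,d\eta\le C\,E\max_{0\le u\le m}v_u ,$$
where $B(t,\eta)$ is the closed ball of radius $\eta$.

Let $B_\eta=\{u\in\mathbb Z:|u|\le m,\ \|v_u-v_0\|\le\eta\}$. Choose a maximal subset of $\{0,\dots,m\}$ whose mutual distances exceed $2\eta$. It has at least $k(2\eta)$ points. The translates of $B_\eta$ by these points are disjoint subsets of $\{-m,\dots,2m\}$, so $k(2\eta)|B_\eta|\le3(m+1)$.

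The average over $t$ of $\mu(B(t,\eta))$ is at most $|B_\eta|/(m+1)\le3/k(2\eta)$. For at least half of the dates, therefore, $\mu(B(t,\eta))\le6/k(2\eta)$. Averaging Talagrand's inequality over $t$ gives
$$\frac12\int_0^1\Big(\sqrt{\log k(2\eta)}-\sqrt{\log6}\Big)\,d\eta\le C\,E\max_{0\le u\le m}v_u ,$$
which implies (7).
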